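\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\mathfrak g}
\newcommand{\Hol}{\mathcal H}
\newcommand{\N}{\mathcal N}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A holonomy approach to small eigenvalues of the Malliavin covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malliavin representations of the score of a nonlinear diffusion model are built from the inverse of the Malliavin covariance matrix, and their analysis sometimes assumes that this matrix is almost surely bounded below by a constant. We determine which equations have this property and how it fails for the others. For bounded smooth coefficients on $\R^m$ with bracket-generating noise, it holds if and only if a bi-Lipschitz change of variables makes the noise additive. For every other uniformly elliptic noise, the probability of an eigenvalue below $\eps$ lies between $\exp(-C\eps^{-2})$ and $\exp(-c\eps^{-1})$. For periodic noise, a holonomy group decides when each extreme occurs, and under a transitivity condition we compute the exact constant in the second. Finally, under a uniform H\"ormander condition of order $\nu$, the probability is at most $\exp(-c\eps^{-1/(2\nu-1)})$, and this exponent is optimal for every $\nu$.
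\end{abstract}

\section{Introduction}

A diffusion generative model produces samples by reversing a stochastic differential equation (SDE), which requires the score $\nabla\log p_t$ of the forward process \cite{Song}. For nonlinear equations the transition density is rarely explicit. Malliavin calculus then represents the score as a conditional expectation of a Skorokhod integral. Mirafzali et al.\ made this representation explicit for state-independent noise in \cite{M1}, and Mirafzali, Proske, Gupta, Venturi and Marinescu treated state-dependent noise in \cite{M2}.

The integrand is a covering vector field, whose size is governed by the inverse of the Malliavin covariance matrix $\gamma_T$. The regularity, continuity and stability theorems for this field \cite[Theorems 3.2--3.4]{M2} assume that
\begin{equation}\label{hyp}
\gamma_T\ge\lambda I\quad\text{almost surely, for some constant }\lambda>0.
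\end{equation}
This is immediate for nondegenerate additive noise. Here we ask which state-dependent noises satisfy \eqref{hyp}, and how close the remaining ones can come to satisfying it.

Most earlier work bounds the probability of a small eigenvalue from above. Under H\"ormander's condition it is $O(\eps^p)$ for all $p$ \cite{Nor,Hai}, and the estimates of Kusuoka and Stroock \cite{KS} give a stretched exponential bound without identifying the best exponent. The closest result on \eqref{hyp} that we know is due to Baudoin, Ouyang and Tindel \cite{BOT}. For fractional noise, they show that an antisymmetry condition on the Lie brackets suffices for $(\det\gamma_T)^{-1}$ to be bounded. In special scalar cases $\gamma_T$ is an exponential functional of Brownian motion, for which tails of the form $e^{-c/\eps}$ are classical \cite{Duf}. Loops of noncommuting vector fields are used in \cite{BGW} to bound the tails of solutions of fractional equations from below. We know of no earlier characterisation of \eqref{hyp}, nor of sharp tail exponents for $\gamma_T^{-1}$ in general classes of SDEs.

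We show that, for bounded bracket-generating noise, \eqref{hyp} holds only when the noise is additive in suitable coordinates. The score formula of \cite{M2} is not affected, since moments of $\gamma_T^{-1}$ suffice for it. Our other results give the optimal tail bounds that can replace \eqref{hyp}. The mechanism is that the Brownian path can run very quickly through a long word in the noise fields just before time $T$. This compresses the covariance accumulated earlier, at a cost determined by a group of matrices.

Section \ref{s:main} states the three main theorems. Section \ref{s:cov} expresses the smallest eigenvalue through covectors and draws the consequence for covering fields. Section \ref{s:var} estimates the probability that the variation process follows a prescribed word. Section \ref{s:proof} contains the algebraic lemmas and the proofs of the theorems, and Section \ref{s:scalar} evaluates the sharp constant for a class of scalar equations.

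\section{Problem statement and main results}\label{s:main}

We study the It\^o equation
\begin{equation}\label{sde}
dX_t=b(t,X_t)\,dt+\sum_{l=1}^d\sigma^l(X_t)\,dB^l_t,\qquad 0\le t\le T,
\end{equation}
in $\R^m$, with $X_0$ deterministic. The matrix $\sigma=(\sigma^1,\dots,\sigma^d)$ belongs to $C_b^\infty$, meaning that it is bounded together with all its derivatives. The drift and its first two spatial derivatives are bounded and continuous. With $Y_t=\partial X_t/\partial X_0$, put
\[
\gamma_t=\int_0^tY_tY_s^{-1}(\sigma\sigma^\top)(X_s)(Y_tY_s^{-1})^\top ds,\qquad
\lambda_t=\lambda_{\min}(\gamma_t),\qquad
\Psi(\eps)=-\log\PP(\lambda_T\le\eps).
\]
Positive constants $c,C$ may depend on $b,\sigma,T,X_0$. Estimates in $\eps$ are asserted for all sufficiently small $\eps>0$.

Let $\g$ be the real Lie algebra generated by $\sigma^1,\dots,\sigma^d$. We call $\sigma$ \emph{bracket generating} if $\g$ spans $\R^m$ at every point, and \emph{elliptic} if $\sigma\sigma^\top\ge\kappa I$ for a constant $\kappa>0$.

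\begin{theorem}[Rigidity and gap]\label{A}
If $\sigma$ is bracket generating, the following are equivalent.
\begin{enumerate}
\item[(i)] The bound \eqref{hyp} holds.
\item[(ii)] $\sigma$ is elliptic and $[\sigma^i,\sigma^l]=0$ for all $i,l$.
\item[(iii)] There are a smooth bi-Lipschitz diffeomorphism $\psi$ of $\R^m$ and a constant matrix $\Sigma$ of rank $m$ with $\sigma\circ\psi=(\partial\psi)\Sigma$. Thus $\psi^{-1}(X)$ has additive noise $\Sigma\,dB$.
\end{enumerate}
If $\sigma$ is elliptic and these conditions fail, then
\begin{equation}\label{gap}
c\,\eps^{-1}\le\Psi(\eps)\le C\eps^{-2}.
\end{equation}
\end{theorem}

To locate a given equation within \eqref{gap}, we use the controlled system
\begin{equation}\label{ode}
\dot x_s=\sigma(x_s)h_s,\qquad \dot\xi_s=-\sum_lh^l_s\,\partial\sigma^l(x_s)^\top\xi_s,\qquad 0\le s\le1,
\end{equation}
where a \emph{control} is a function $h\in L^\infty([0,1];\R^d)$. The diffeomorphisms $g_h:x_0\mapsto x_1$ form a group $G$, and $\xi_1=\partial g_h(x_0)^{-\top}\xi_0$. If $\Gamma\subset\R^m$ is a group of periods of $\sigma$, possibly $\{0\}$, then
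\[
\Hol_\Gamma=\{\partial g(0)^{-\top}: g\in G,\ g(0)\in\Gamma\}
\]
is a group, which we call the \emph{holonomy group} of the noise.

The \emph{depth} of a subgroup of $GL_n(\R)$ is the least $k$ for which there are invariant subspaces $\R^n=F_0\supset\dots\supset F_{k+1}=0$ such that the group acts boundedly on each $F_j/F_{j+1}$. The depth is $\infty$ if no such flag exists, and is at most $n-1$ otherwise. We also define a distance to the zero section,
\[
\ell=\sup_{\eta>0}\ell(\eta),\qquad
\ell(\eta)=\inf\Big\{\int_0^1|h_s|\,|\sigma(x_s)^\top\xi_s|\,ds:\ (x,\xi)\text{ solves \eqref{ode}},\ |\xi_0|\le\eta,\ |\xi_1|=1\Big\}.
\]
Neither the depth nor $\ell$ involves $b$, $T$ or $X_0$.

\begin{theorem}[Tail exponents from holonomy]\label{B}
Let $\sigma$ be elliptic and periodic under a lattice $\Gamma$ of full rank, and let $k$ be the depth of $\Hol_\Gamma$.
\begin{enumerate}
\item[(a)] The bound \eqref{hyp} holds if and only if $k=0$.
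\item[(b)] If $1\le k<\infty$, then
\[
c\,\eps^{-1-1/(2^k-1)}\le\Psi(\eps)\le C\eps^{-1-1/k}.
\]
For each such $k$, the order on the left is attained by an equation of depth $k$.
\item[(c)] If $k=\infty$, then $0<\ell<\infty$, $\Psi(\eps)\le C/\eps$ and $\liminf_{\eps\to0}\eps\Psi(\eps)\ge\ell^2/2$. If in addition $\Hol_\Gamma$ is transitive on the lines through the origin, then
\[
\lim_{\eps\to0}\eps\log\PP(\lambda_T\le\eps)=-\ell^2/2.
\]
\end{enumerate}
\end{theorem}

Thus $\Psi\asymp\eps^{-2}$ exactly when $k=1$, and $\Psi\asymp\eps^{-1}$ exactly when $k=\infty$. No exponent strictly between $3/2$ and $2$ occurs, and for $m\le2$ the order of $\Psi$ is determined in all cases. For $2\le k<\infty$ we do not determine the exponent of an individual equation.

The last theorem allows degenerate noise. Suppose that $b\in C_b^\infty$ does not depend on time, and put $\sigma^0=b-\frac12\sum_l(\partial\sigma^l)\sigma^l$. Give the index $0$ weight two and the other indices weight one. The \emph{uniform H\"ormander condition of order $\nu$} requires $\sum_V\langle V(x),v\rangle^2\ge\kappa|v|^2$ for all $x,v$, where $V$ runs over the brackets $[\sigma^{i_r},[\dots,[\sigma^{i_2},\sigma^{i_1}]]]$, $r\ge1$, with $i_1\neq0$ and total weight at most $\nu$.

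\begin{theorem}[Optimal exponent under H\"ormander's condition]\label{C}
Under the uniform H\"ormander condition of order $\nu$,
\[
\Psi(\eps)\ge c\,\eps^{-1/(2\nu-1)},\qquad\text{and hence}\qquad \|\gamma_T^{-1}\|_{L^p}\le Cp^{2\nu-1}\quad(p\ge1).
\]
For every $\nu\ge1$, some equation satisfying this condition has $\Psi(\eps)\le C\eps^{-1/(2\nu-1)}$.
\end{theorem}

\section{Malliavin covariance and covering vector fields}\label{s:cov}

Set $K_{s,t}=(Y_tY_s^{-1})^{-\top}$. By It\^o's formula, as a function of $t$,
\[
dK=\Big(-\partial b^\top+\sum_l\big((\partial\sigma^l)^\top\big)^2\Big)K\,dt-\sum_l(\partial\sigma^l)^\top K\,dB^l_t .
\]
A \emph{covector process} is $\xi_t=K_{0,t}\xi_0$, where $\xi_0\ne0$ may depend on the whole path. Since $(Y_tY_s^{-1})^\top\xi_t=\xi_s$,
\begin{equation}\label{ray}
\lambda_t=\min_\xi\ |\xi_t|^{-2}\int_0^t|\sigma(X_s)^\top\xi_s|^2ds .
\end{equation}
Let $\tilde\sigma^l$ be the vector field in $(x,\xi)$ that multiplies $h^l$ in \eqref{ode}. If $q(x,\xi)$ is a quadratic form in $\xi$ with $C_b^2$ coefficients and $\xi_0$ is deterministic, then
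\begin{equation}\label{ito}
dq(X_t,\xi_t)=\sum_l(\tilde\sigma^lq)(X_t,\xi_t)\,dB_t^l+O(|\xi_t|^2)\,dt .
\end{equation}
We also use two standard bounds, for a continuous local martingale $M$ and a Brownian motion $W$, both starting at zero:
\begin{equation}\label{std}
\PP\big(\sup|M|\ge\sqrt{2Av},\ \langle M\rangle_T\le v\big)\le2e^{-A},\qquad
\PP\Big(\sup_{[0,\tau]}|W|\le\delta\Big)\ge ce^{-C\tau/\delta^2}.
\end{equation}

Random elements $v_1,\dots,v_m$ of $H=L^2([0,T];\R^d)$ are \emph{covering fields} if $\langle DX_T^i,v_j\rangle_H=\delta_{ij}$. The fields of \cite{M2} are $u_j=\sum_i(\gamma_T^{-1})_{ji}DX_T^i$. Theorem \ref{A} shows that no other choice has bounded energy unless the noise commutes.

\begin{corollary}[Energy of covering fields]
Let $\sigma$ be elliptic with noncommuting columns. For any covering fields $v_j$ and all large $R$,
\[
\PP\Big(\sum_j\|v_j\|_H^2\ge R\Big)\ge e^{-CR^2},\qquad \PP\Big(\sum_j\|u_j\|_H^2\ge R\Big)\le e^{-cR}.
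\]
\end{corollary}

\begin{proof}
For a unit eigenvector $a$ with eigenvalue $\lambda_T$, we have $1=\langle D(a\cdot X_T),\sum a_jv_j\rangle_H^2\le\lambda_T\sum\|v_j\|_H^2$. Also $\sum\|u_j\|_H^2=\operatorname{tr}\gamma_T^{-1}\le m/\lambda_T$. Apply \eqref{gap}.
\end{proof}

\section{Controlled variation processes}\label{s:var}

Let $z^{h,x}_s=(x_s,K_s)$ solve \eqref{ode} with a matrix in place of $\xi$, starting from $(x,I)$. The first lemma is a Freidlin--Wentzell lower bound for a tube whose width is proportional to its duration. This precision will allow us to concatenate an unbounded number of tubes.

\begin{lemma}[Following a fast control]\label{track}
Given $M,\theta>0$, there are $D,\tau_*>0$ such that, for all $x\in\R^m$, $\|h\|_\infty\le M$, $\tau\le\tau_*$ and $t\le T-\tau$,
\[
\PP\Big(\sup_{s\le1}\big|(X_{t+s\tau},K_{t,t+s\tau})-z^{h,x}_s\big|\le D\tau\ \Big|\ X_t=x\Big)\ge\exp\Big(-\frac{\frac12\|h\|_2^2+\theta}{\tau}\Big).
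\]
\end{lemma}

\begin{proof}
Write $Z_u=(X_{t+u},K_{t,t+u})$, so that $dZ=\beta\,du+V(Z)\,dB$, and put $z_u=z^{h,x}_{u/\tau}$. Within distance $1$ of $z$, the drift $\beta$ is bounded and $V$ is bounded and Lipschitz, uniformly in $x$ and $h$. Let $\mathbb Q$ be the Cameron--Martin measure under which $W_u=B_{t+u}-B_t-\int_0^{u/\tau}h$ is a Brownian motion. Then
\[
Z_u-z_u=\int_0^u\beta\,dr+\int_0^uV(z)\,dW+N_u+\frac1\tau\int_0^u(V(Z_r)-V(z_r))h_{r/\tau}\,dr,
\]
where $N=\int(V(Z)-V(z))\,dW$. Assume $D\tau\le1$, and stop at time $\tau$ or when $|Z-z|$ reaches $D\tau$. The path $V(z)$ has uniformly bounded variation, so integration by parts and Gronwall's inequality give
\[
\sup|Z-z|\le C_1(\tau+\sup|W|+\sup|N|)
\]
up to that time. Take $D\ge4C_1$. If $\sup|W|$ and $\sup|N|$ are at most $D\tau/(4C_1)$, the level $D\tau$ is not reached, and the event $E$ of the lemma occurs.

Each component of the stopped $N$ has quadratic variation at most $CD^2\tau^3$. By \eqref{std}, with constants independent of $D$,
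\[
\mathbb Q(E)\ge ce^{-C_2/(D^2\tau)}-Ce^{-c/\tau}\ge e^{-2C_2/(D^2\tau)}
\]
once $D$ is large and then $\tau$ is small. For conjugate exponents $p,q$, H\"older's inequality gives $\PP(E)\ge\mathbb Q(E)^p\exp(-q\|h\|_2^2/(2\tau))$. Choose $q>1$ with $(q-1)M^2\le\theta$, and then $D$ with $2pC_2/D^2\le\theta/2$.
\end{proof}

We now follow a word of controls, spending less time on a letter when the covector is larger. Fix a finite set $S$ of controls and a finite set $\mathcal Y\subset\R^m$. For $y_0\in\mathcal Y$ and $h_1,\dots,h_L\in S$, put
\[
y_n=g_{h_n}(y_{n-1}),\quad A_n=\partial g_{h_n}(y_{n-1})^{-\top},\quad
R_n=\max_{0\le i\le j\le n}\|A_j\cdots A_{i+1}\|,\quad \Phi=\sum_{n=0}^LR_n .
\]
The empty product is $I$, so $1=R_0\le R_1\le\dots\le R_L$.

\begin{lemma}[Probability of a word]\label{word}
Let $\sigma$ be elliptic and $a\in(0,1]$. There is $C$ such that every word with $\|A_L\cdots A_1\|\ge aR_L$ gives
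\[
\PP(\lambda_t\le CR_L^{-2})\ge\exp(-C\Phi^2),\qquad T/2\le t\le T .
\]
\end{lemma}

\begin{proof}
Let $\tau_n=\theta/(R_n\Phi)$, with $\theta$ a small constant. Then
\[
\sum\tau_n\le\sum\tau_nR_n\le\sum\tau_nR_n^2=\theta,\qquad \sum1/\tau_n=\Phi^2/\theta .
\]
Take consecutive intervals $I_0,\dots,I_L$ of lengths $\tau_0,\dots,\tau_L$, ending at $t$. With probability at least $1/2$, the processes $X$ and $Y^{\pm1}$ are bounded by a fixed constant before $I_0$.

By ellipticity, a segment of length $\rho$ is the trajectory of a control bounded by $C\rho$. On $I_0$, apply Lemma \ref{track} to the segment from the current position to $y_0$. On $I_n$, apply it to the segment from the current position to $y_{n-1}$, followed by $h_n$. Inductively, this segment has length at most $D\tau_{n-1}\le1$, so one value of $D$ serves for all steps. By the Markov property, all steps succeed with probability at least $\exp(-C\Phi^2)$. In that case $K^{\pm1}$ is bounded within each interval, and its value across $I_n$ is $\tilde A_n=A_n+O(\tau_{n-1})$.

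Choose a unit vector $v_0$ with $|A_L\cdots A_1v_0|\ge aR_L$, and set $v_n=\tilde A_nv_{n-1}$. We have
\[
v_n-A_n\cdots A_1v_0=\sum_{i=1}^nA_n\cdots A_{i+1}(\tilde A_i-A_i)v_{i-1}.
\]
If $|v_i|\le2R_i$ for $i<n$, the right side has norm at most $CR_n\sum\tau_iR_i\le C\theta R_n\le aR_n/2$. By induction, $|v_n|\le2R_n$ for all $n$, and $|v_L|\ge aR_L/2$. The covector process equal to $v_0$ at the end of $I_0$ therefore satisfies
\[
\int_0^t|\xi_s|^2ds\le C+C\sum\tau_nR_n^2\le C,\qquad |\xi_t|\ge aR_L/2 .
\]
The claim follows from \eqref{ray}.
\end{proof}

\section{Proofs of the main theorems}\label{s:proof}

\subsection{Auxiliary lemmas}

We first relate depth to the growth of words. Part (a) below is the structure theorem for distal linear groups \cite{CG}. For groups of Euclidean isometries, part (b) is the linear escape theorem of Breuillard and Fujiwara \cite[Proposition 1.10]{BF}. Growth of integer degree is also known for semigroups of integer matrices \cite{BCH}, and fails for general semigroups \cite{VM}.

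\begin{lemma}[Growth of words]\label{growth}
Let $\mathcal G\subset GL_n(\R)$ be a group of depth $k$.
\begin{enumerate}
\item[(a)] If $k=\infty$, some element has spectral radius greater than $1$.
\item[(b)] If $k<\infty$, every finite $S\subset\mathcal G$ satisfies $\max_{w\in S^L}\|w\|\le CL^k$ for all $L\ge1$, and some finite $S$ satisfies $\max_{w\in S^L}\|w\|\ge cL^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that all spectral radii are at most $1$, as is the case when $k<\infty$. Let $\mathcal A$ be the algebra spanned by $\mathcal G$. Its radical is
\[
\N=\{a\in\mathcal A:\operatorname{tr}(aa')=0\text{ for all }a'\in\mathcal A\}.
\]
Traces are bounded on $\mathcal G$, so the image of $\mathcal G$ in $\mathcal A/\N$ is bounded. Let $j\ge0$ be the least integer with $\N^{j+1}=0$. The flag $\N^i\R^n$ shows that $k\le j$, which proves (a).

In a suitable basis, each element of a group of depth $k$ is the sum of a block diagonal orthogonal matrix and a strictly block triangular one. A product with more than $k$ factors of the second kind vanishes. This gives the upper bound in (b). It remains, for $j\ge1$, to construct words of length $jL$ and norm at least $cL^j$; this also forces $j=k$.

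\emph{A cocycle of mean zero.} Choose a finite symmetric $S\ni I$ spanning $\mathcal A$, and replace $\mathcal G$ by the group it generates. By Wedderburn's principal theorem, $\mathcal A=\mathcal B\oplus\N$ for a subalgebra $\mathcal B$. The projection $p$ onto $\mathcal B$ is a homomorphism, and $p(\mathcal G)$ is a bounded group. Write $g=(I+n(g))p(g)$, and let $\zeta(g)$ be the class of $n(g)$ in $\N/\N^2$. Conjugation by $p(g)$ defines a representation $\pi$ on $\N/\N^2$, orthogonal for some inner product, and
\[
\zeta(gg')=\zeta(g)+\pi(g)\zeta(g').
\]
Let $\bar\zeta,\bar\pi$ be the averages over $S$. For an invariant vector $v$, the map $\langle\zeta(\cdot),v\rangle$ is a homomorphism, so $\langle\bar\zeta,v\rangle=0$ by symmetry of $S$. The symmetric operator $I-\bar\pi$ has the invariant vectors as its kernel. Hence $\bar\zeta=(I-\bar\pi)v$ for the class of some $v\in\N$. Replacing $\mathcal B$ by $(I+v)\mathcal B(I+v)^{-1}$ leaves $\pi$ unchanged and replaces $\zeta(g)$ by $\zeta(g)-v+\pi(g)v$. We may thus assume $\bar\zeta=0$.

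The space $U=\operatorname{span}\zeta(\mathcal G)$ is $\pi$-invariant and is spanned by $\zeta(S^r)$ for some $r$. The average of $\zeta(s_1\cdots s_r)$ over all $s_i\in S$ is zero. After replacing $S$ by $S^r$, the convex hull of $\zeta(S)$ therefore contains a ball in $U$ of some radius $2\delta$ about $0$.

A product of $j$ elements of $\N/\N^2$ is well defined in $\N^j$. The elements $n(g)p(g)$ span $\N$. Moving the factors $p(g)$ to the right in a nonzero product of $j$ of them, we find $u_1,\dots,u_j\in U$ with $u_1\cdots u_j\ne0$. The polynomial
\[
P(t)=\sum_{i_1+\dots+i_j=j}\frac{(t_1u_1)^{i_1}\cdots(t_ju_j)^{i_j}}{i_1!\cdots i_j!}
\]
has a nonzero coefficient of $t_1\cdots t_j$. After rescaling the $u_i$, we have $|u_i|\le\delta$ and $P(1,\dots,1)\ne0$.

\emph{The word.} Let $\phi_1,\dots,\phi_{jL}$ consist of $L$ copies of $u_1$, then $L$ copies of $u_2$, and so on. Starting from $e_0=0$, choose $s_i\in S$ so that
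\[
\Delta_i=\pi(s_1\cdots s_{i-1})\zeta(s_i)\quad\text{satisfies}\quad\langle\Delta_i,e_{i-1}\rangle\le-2\delta|e_{i-1}|,
\]
and put $e_i=e_{i-1}+\Delta_i-\phi_i$. Then $|e_i|^2\le|e_{i-1}|^2-2\delta|e_{i-1}|+C$, so the $e_i$ are bounded independently of $L$. For $w=s_1\cdots s_{jL}$, the matrix $wp(w)^{-1}$ is a product of factors $I+n_i$, with $n_i\in\N$ bounded and of class $\Delta_i$. Hence
\[
wp(w)^{-1}=\sum_{i_1<\dots<i_j}\Delta_{i_1}\cdots\Delta_{i_j}+O(L^{j-1}).
\]
Replace $\Delta$ by $\phi$ in one position at a time. The sum of $\Delta_i-\phi_i$ over any interval is bounded, so each replacement costs $O(L^{j-1})$. Thus $wp(w)^{-1}=L^jP(1,\dots,1)+O(L^{j-1})$, as required.
\end{proof}

The next lemma transports a flag at the origin over the whole space.

\begin{lemma}[Invariant flags]\label{flag}
Let $\sigma$ be bracket generating and let $\Hol_\Gamma$ have depth $k<\infty$. There are smooth $\Gamma$-periodic subbundles $\R^m=F_0(x)\supset\dots\supset F_{k+1}(x)=0$, with smooth $\Gamma$-periodic inner products on the successive quotients, that are preserved by all the maps $\partial g(x)^{-\top}$, $g\in G$.
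\end{lemma}

\begin{proof}
At the origin, take the flag in the definition of depth, with invariant inner products on its quotients. By Chow's theorem $G$ is transitive, and the theorem of the orbit provides, near every point, a smooth family $g_x\in G$ with $g_x(0)=x$. Transport the data by $\partial g_x(0)^{-\top}$. Two elements of $G$ taking $0$ into $x+\Gamma$ give maps that differ by an element of $\Hol_\Gamma$. The result is therefore well defined, periodic and invariant.
\end{proof}

Bounded holonomy of closed loops makes the noise fields into Killing fields. The argument that follows is in the spirit of Tits's work on bounded automorphisms \cite{Tits}. It is here that the topology of $\R^m$ enters.

\begin{lemma}[Bounded holonomy]\label{lie}
Let $\sigma$ be bracket generating and let $\Hol_{\{0\}}$ be bounded. Then $\dim\g<\infty$, and the maps $g^*V=(\partial g)^{-1}V\circ g$, $g\in G$, form a group $G^*\subset GL(\g)$. Moreover:
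\begin{enumerate}
\item[(a)] There is a finite set $\mathcal Y$ with $\|g^*\|\le C\max_{y\in\mathcal Y}\|\partial g(y)^{-1}\|$ for all $g$. If $\sigma$ is elliptic, then also $\sup_x\|\partial g(x)^{-1}\|\le C\|g^*\|$.
\item[(b)] If $G^*$ is bounded, then $\g$ is abelian.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{flag} with $k=0$ gives a $G$-invariant Riemannian metric. So $\g$ consists of Killing fields and is finite dimensional. Its elements are bounded, hence complete. By Palais's theorem \cite{Pal}, they generate an action on $\R^m$ of a simply connected Lie group $\mathsf G$ with Lie algebra $\g$. Solving \eqref{ode} in $\mathsf G$ shows that each $g\in G$ comes from this action, so $g^*\g=\g$.

Both $\sup_x|V(x)|$ and, for a suitable finite $\mathcal Y$, $\max_{\mathcal Y}|V(y)|$ are norms on $\g$. Their equivalence gives the first inequality in (a). The second follows from $\partial g(x)^{-1}\sigma^l(g(x))=(g^*\sigma^l)(x)$.

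If $G^*$ is bounded, it preserves an inner product. The operators $\operatorname{ad}\sigma^l$, and therefore all $\operatorname{ad}V$, are then skew. Thus $\g$ is of compact type, and $\mathsf G=\mathsf K\times\R^n$ with $\mathsf K$ compact. The stabiliser $\mathsf S$ of $0$ is connected because $\R^m$ is simply connected. Its projection to $\R^n$ is consequently a linear subspace; let $E$ be a complement. The group $\mathsf K\times E$ acts transitively with stabiliser $\mathsf S\cap\mathsf K$, so
\[
\R^m\cong\mathsf K/(\mathsf S\cap\mathsf K)\times E .
\]
A contractible closed manifold is a point, so $\mathsf K\subset\mathsf S$. Being normal, $\mathsf K$ fixes every point. Its Lie algebra consists of vector fields, so it is zero.
\end{proof}

Combining these results with Lemma \ref{word} gives the lower bounds on the probability.

\begin{lemma}[Small eigenvalues from depth]\label{lower}
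Let $\sigma$ be elliptic. Suppose that $\Hol_\Gamma$, or $G^*$ in the setting of Lemma \ref{lie}, has depth $k\in[1,\infty]$. Then, with $1/\infty=0$,
\[
\PP(\lambda_t\le\eps)\ge\exp(-C\eps^{-1-1/k}),\qquad T/2\le t\le T .
\]
\end{lemma}

\begin{proof}
If $k<\infty$, take $S$ from Lemma \ref{growth}(b) and put $r_n=(1+n)^k$. If $k=\infty$, take $S=\{A\}$ with spectral radius $\rho>1$, and put $r_n=(1+n)^i\rho^n$, where $i$ is such that $r_n\asymp\|A^n\|$. In both cases words of length $n$ have norm at most $Cr_n$, and some word of each length $L$ has norm at least $cr_L$.

Realise the elements of $S$ by controls. For each $L$ we obtain a word as in Lemma \ref{word}, with $R_n\le Cr_n$ and $\|A_L\cdots A_1\|\ge cr_L$. For $\Hol_\Gamma$ this holds with $y_0=0$, since the $A_n$ are the letters themselves. For $G^*$ it holds with some $y_0\in\mathcal Y$, by Lemma \ref{lie}(a). In both cases $\Phi\le Cr_L^{1+1/k}$. Since $r_{L+1}/r_L$ is bounded, we may choose $L$ with $r_L\asymp\eps^{-1/2}$ and $CR_L^{-2}\le\eps$.
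\end{proof}

\subsection{Proof of Theorem \ref{A}}

\emph{(i) implies (ii).} Fix $g=g_h$ and $R>0$, and let $t=T-\tau$. On $\{|X_t|\le R\}$, the event of Lemma \ref{track} has positive probability given the past up to time $t$. On that event,
\[
\gamma_T=\partial g(X_t)\,\gamma_t\,\partial g(X_t)^\top+O\big(\tau(1+\|\gamma_t\|)\big).
\]
The first term and the error bound are determined at time $t$. Hence \eqref{hyp} forces the first term to be at least $(\lambda-C\tau(1+\|\gamma_t\|))I$ almost surely on $\{|X_t|\le R\}$. Letting $\tau\to0$ along a sequence and then $R\to\infty$, we obtain
\[
\partial g(X_T)\,\gamma_T\,\partial g(X_T)^\top\ge\lambda I\quad\text{almost surely}.
\]
This is a closed condition on $(X_T,\gamma_T)$. It therefore holds at any fixed point $(x_*,\gamma_*)$ of the support of that pair, for all $g$ simultaneously. Thus $\|\partial g(x_*)^{-1}\|^2\le\|\gamma_*\|/\lambda$. By transitivity and the chain rule,
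\begin{equation}\label{bdd}
\sup_{g\in G}\|\partial g(y)^{-1}\|<\infty\qquad\text{for every }y\in\R^m .
\end{equation}
In particular $\Hol_{\{0\}}$ is bounded. By Lemma \ref{lie}, $G^*$ is bounded and $\g$ is abelian. Bracket generation now means that $\sigma(0)$ has rank $m$. Commutativity gives $\sigma(g(0))=\partial g(0)\sigma(0)$, and ellipticity follows from \eqref{bdd}.

\emph{(ii) implies (i).} Since $\tilde\sigma^l\langle\xi,\sigma^i\rangle=\langle\xi,[\sigma^l,\sigma^i]\rangle=0$, the process $Q_t=|\sigma(X_t)^\top\xi_t|^2$ has no martingale part in \eqref{ito}. So $Q_T\le Q_t+C\int_0^TQ_s\,ds$. Averaging over $t$ gives
\[
\kappa|\xi_T|^2\le(C+1/T)\int_0^TQ_s\,ds .
\]
This holds almost surely for all rational $\xi_0$, and hence for all $\xi_0$. Now use \eqref{ray}.

\emph{(ii) is equivalent to (iii).} This is the multivariate Lamperti transform; compare \cite{AS}. Clearly (iii) implies (ii). Under (ii), the elements of $\g$ are $G$-invariant, so one that vanishes at a point vanishes everywhere. Hence $\sigma=\hat\sigma\Sigma$, where $\hat\sigma$ consists of $m$ of the columns and $\Sigma$ is constant. Ellipticity bounds $\hat\sigma^{-1}$. Let $\psi(z)$ be the image of $0$ under the time-one flow of the field $\hat\sigma(\cdot)z$. Commutativity gives $\partial\psi=\hat\sigma\circ\psi$, and Hadamard's global inverse function theorem gives (iii).

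\emph{The bounds \eqref{gap}.} Let $\sigma$ be elliptic with noncommuting columns. By Lemma \ref{lie}, either $\Hol_{\{0\}}$ is unbounded, or $G^*$ is defined and unbounded. An unbounded group has depth at least $1$, so Lemma \ref{lower} gives $\Psi\le C\eps^{-2}$. For the other bound, consider
\begin{equation}\label{window}
\Omega_n=\Big\{\sup_{T-1/n\le t\le T}\|Y_tY_{T-1/n}^{-1}-I\|\le\tfrac12\Big\}.
\end{equation}
Stopping at the exit time and using \eqref{std} gives $\PP(\Omega_n^c)\le Ce^{-cn}$. On $\Omega_n$, the singular values of $Y_TY_t^{-1}$ are at least $1/3$ for $t\ge T-1/n$. So $\lambda_T\ge\kappa/(9n)$ there, and $\Psi\ge c/\eps$.\qed

\begin{remark}[Scope of the rigidity statement]
The first implication uses Lemma \ref{track} only on $[T-\tau,T]$ and for starting points in a compact set. It therefore remains valid for unbounded drifts with bounded derivatives. It also applies to $\sigma\in C_b^\infty([0,T]\times\R^m)$, with hypothesis and conclusion referring to $\sigma(T,\cdot)$, because freezing time adds only $O(\tau)$ to $V(Z)-V(z)$.

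Boundedness of $\sigma$ cannot be dropped. The planar fields $e_1$, $e_2$, $(-x_2,x_1)$ do not commute, but with $b=0$ they give $\gamma_T\ge TI$.

Finally, the condition of \cite{BOT} is $[\sigma^l,\sigma^i]=\sum_j\omega_{li}^j\sigma^j$ with $\omega_{li}^j=-\omega_{lj}^i$. It gives $\tilde\sigma^l|\sigma^\top\xi|^2=0$, and hence (i) for elliptic $\sigma$. On $\R^m$ such systems are therefore commutative.
\end{remark}

\subsection{Proof of Theorem \ref{B}}

\emph{Finite depth.} Take the flag of Lemma \ref{flag}. Let $q_j(x,\xi)$ be the squared norm in $F_j(x)/F_{j+1}(x)$ of the Euclidean projection of $\xi$ onto $F_j(x)$. By periodicity, these forms have $C_b^\infty$ coefficients and
\[
q_0+\dots+q_{j-1}\asymp\operatorname{dist}(\xi,F_j(x))^2,\qquad 0\le j\le k+1 .
\]
By invariance, the quadratic form $\tilde\sigma^lq_j$ vanishes on $F_j(x)$, so it is bounded by $C|\xi|\operatorname{dist}(\xi,F_j(x))$. Fix a deterministic $\xi_0$, and let $M_j$ be the martingale part of $Q_j=q_j(X,\xi)$. Using \eqref{ito} and comparing $Q_j$ with its time average, we get
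\begin{equation}\label{chain}
\sup Q_j\le C\int_0^T|\xi_t|^2dt+2\sup|M_j|,\qquad
\langle M_j\rangle_T\le C\sum_{i<j}\sup Q_i\int_0^T|\xi_t|^2dt .
\end{equation}
In particular $M_0=0$. If $k=0$, this gives \eqref{hyp} as in the previous proof. Conversely, \eqref{hyp} gives \eqref{bdd}, and so $k=0$. This proves (a).

Let $k\ge1$, $A\ge1$ and $E=\{\int_0^T|\xi_t|^2dt\le C_0\eps\}$, where $C_0=2/\kappa+2T$. We claim that on $E$, outside an event of probability $2je^{-A}$,
\[
\sup Q_i\le C\eps A^{1-2^{-i}}\qquad(i\le j).
\]
For $j=0$ this is \eqref{chain}. Where it holds for $j-1$, we have $\langle M_j\rangle_T\le C\eps^2A^{1-2^{1-j}}$. Then \eqref{std} gives $\sup|M_j|\le C\eps A^{1-2^{-j}}$ outside a further event of probability $2e^{-A}$, which proves the claim. Taking $A=c_0\eps^{-2^k/(2^k-1)}$ with $c_0$ small, we conclude that
\begin{equation}\label{one}
\PP(E,\ |\xi_T|\ge\tfrac12)\le2ke^{-A},\qquad\text{uniformly in }\xi_0 .
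\end{equation}

We now pass to a random $\xi_0$. For fixed $v\neq0$, both $\log|Y_tv|$ and $\log|K_{0,t}v|$ are It\^o processes with bounded coefficients. So, for $r=C\sqrt A$, we have $\sup\|Y^{\pm1}\|\le e^r$ outside an event of probability $Ce^{-A}$. If this bound holds and $\lambda_T\le\eps$, a minimiser in \eqref{ray} with $|\xi_T|=1$ has $|\xi_0|\le e^r$. Changing $\xi_0$ by at most $\sqrt\eps e^{-r}$ changes each $\xi_t$ by at most $\sqrt\eps$. Hence the event in \eqref{one} occurs for some point of a fixed net of that mesh in the ball of radius $e^r$. The net has at most $(Ce^{2r}\eps^{-1/2})^m=e^{o(A)}$ points, so $\Psi(\eps)\ge A/2$. The other inequality in (b) is Lemma \ref{lower}.

\emph{Attainment in (b).} Take $m=k+1$, $\Gamma=2\pi\mathbb Z^m$, and the fields $e_1,\dots,e_m$ together with $\sin(x_{j+1})e_j$, $1\le j\le k$. The holonomy group is lower unitriangular. The field $\sin(x_{j+1})e_j$ vanishes at $0$, and its flow at time $-1$ gives the letter $I+E_{j+1,j}$, where $E_{i,j}$ is a matrix unit. Use the first letter $L_1$ times, then the second $L_2$ times, and so on. The product has corner entry $L_1\cdots L_k$. Taking the $L_j$ equal shows, by Lemma \ref{growth}, that the depth is $k$.

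Now take $L_j=N^{2^{k-j}}$. During stage $j$ we have $R_n\le CL_1\cdots L_j=CN^{2^k}/L_j$. Hence $\Phi\le CN^{2^k}$ and $R_L\asymp\|A_L\cdots A_1\|\asymp N^{2^k-1}$. Lemma \ref{word} gives $\Psi(\eps)\le C\eps^{-2^k/(2^k-1)}$.

\emph{Infinite depth: the general bounds.} Lemma \ref{lower} gives $\Psi\le C/\eps$. Along \eqref{ode} we have $|\dot\xi|\le C|h||\sigma^\top\xi|$, so $\ell>0$. Fix $N$ and put $\tau=N\eps$. If $\lambda_T\le\eps$, the path $s\mapsto(X_{T-\tau+s\tau},K_{T-\tau,T-\tau+s\tau})$ lies in the closed set
\[
\mathcal C=\Big\{(x,K):\ \int_0^1|\sigma(x_s)^\top K_sv|^2ds\le N^{-1}|K_1v|^2\text{ for some unit vector }v\Big\}.
\]
We use the following Freidlin--Wentzell theorem \cite[Theorem 3.1]{CF}. Suppose that the coefficients of $dZ=\beta_\tau\,ds+\sqrt\tau\,V_\tau\,dB$ converge locally uniformly to $(0,V)$, and that they and their limits are locally Lipschitz with uniform linear growth. Then $Z$ satisfies a large deviation principle with speed $1/\tau$ and good rate function $\inf\{\frac12\|h\|_2^2:\dot z=V(z)h\}$. Here the resulting upper bound is uniform in the starting point $x_\tau$. Indeed, we may apply the theorem to $(X-x_\tau,K)$ along any subsequence on which $x_\tau$ converges modulo $\Gamma$.

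A controlled path in $\mathcal C$ carries a covector with $|\xi_1|=1$ and $\int_0^1|\sigma^\top\xi|^2\le1/N$. At some time $|\xi_s|\le\eta_N:=(\kappa N)^{-1/2}$. The integral defining $\ell(\eta)$ is invariant under reparametrisation, so Cauchy--Schwarz gives $\ell(\eta_N)^2\le\|h\|_2^2/N$. Therefore $\liminf\eps\Psi(\eps)\ge\ell(\eta_N)^2/2$. Letting $N\to\infty$ gives the stated bound, and also $\ell<\infty$.

\emph{Infinite depth: the exact constant.} Assume transitivity on lines. Consider the lines obtained from $\R e_1$ by controls with $\|h\|_\infty\le M$ and $g_h(0)\in\Gamma$. By weak compactness of these controls, they form a compact set. By Baire's theorem this set has interior for some $M$, and finitely many of its translates under $\Hol_\Gamma$ cover projective space. Adding segments, we see that any pair (point, line) can be steered to any other, modulo $\Gamma$, by a control bounded by a fixed constant.

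Fix $\eta\in(0,1)$ and a solution $(x^*,\xi^*)$ of \eqref{ode} with $|\xi^*_0|\le\eta$, $|\xi^*_1|=1$ and $\ell':=\int_0^1|h||\sigma^\top\xi^*|\le\ell+\eta$. Reparametrise it so that $|h|=\alpha|\sigma^\top\xi^*|$ with $\alpha$ constant. Put $\tau=\alpha\eps/\ell'$, so that
\[
\tau\int_0^1|\sigma^\top\xi^*|^2ds=\eps,\qquad \frac{\|h\|_2^2}{2\tau}=\frac{\ell'^2}{2\eps}.
\]
Let $\eps'=\eps/\eta$ and $t=T-\tau-\eps'$. We impose three successive events. The constants $C$ below do not depend on $\eta$.
\begin{enumerate}
\item We require $\lambda_t\le\eps'$. By Lemma \ref{lower}, this has probability at least $e^{-C\eta/\eps}$. Let $\xi$ be a minimiser in \eqref{ray} at time $t$.
\item On $[t,T-\tau]$, we follow a bounded control steering $(X_t,\R\xi_t)$ to $(x_0^*,\R\xi_0^*)$ modulo $\Gamma$. By Lemma \ref{track}, the conditional probability is at least $e^{-C\eta/\eps}$. Multiply $\xi$ by a scalar so that $\xi_{T-\tau}=\xi^*_0+o(1)$ as $\eps\to0$. Then $\int_0^{T-\tau}|\sigma^\top\xi|^2\le C\eta^2\eps'=C\eta\eps$.
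\item On $[T-\tau,T]$, we follow $h$. By Lemma \ref{track} with $\theta=\eta\alpha/\ell'$, the conditional probability is at least $e^{-(\ell'^2/2+\eta)/\eps}$. Then $|\xi_T|=1+o(1)$ and $\int_{T-\tau}^T|\sigma^\top\xi|^2=\eps(1+o(1))$.
\end{enumerate}
By \eqref{ray}, for small $\eps$,
\[
\PP\big(\lambda_T\le(1+C\eta)\eps\big)\ge\exp\big(-((\ell+\eta)^2/2+C\eta)/\eps\big).
\]
Letting $\eps\to0$ and then $\eta\to0$ gives $\limsup\eps\Psi(\eps)\le\ell^2/2$.\qed

\subsection{Proof of Theorem \ref{C}}

\emph{The general bound.} We need only one consequence of \cite[Theorem 2.17]{KS}: there is $c>0$ such that $\PP(\lambda_\tau\ge c\tau^\nu)\ge1/2$ for all starting points and all $\tau\le c$.

Divide $[T-1/n,T]$ into $n$ intervals $[t_{i-1},t_i]$ of length $n^{-2}$. Let $\gamma^{(i)}$ be the covariance at time $t_i$ of the equation restarted at $t_{i-1}$. Then
\[
\gamma_T\ge\sum_{i=1}^nY_TY_{t_i}^{-1}\gamma^{(i)}(Y_TY_{t_i}^{-1})^\top .
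\]
By the Markov property and Azuma's inequality, at least $n/4$ of the $\gamma^{(i)}$ are bounded below by $cn^{-2\nu}I$, outside an event of probability $e^{-cn}$. If the event \eqref{window} also occurs, then $\lambda_T\ge cn^{1-2\nu}$. This proves the tail bound, and integrating it gives the moment bound.

\emph{Optimality.} For $\nu=1$, see Corollary \ref{scalar}. For $\nu\ge2$, take $T=1$ and
\[
dx_t=dB^1_t,\qquad dy_t=f(x_t)\,dB^2_t+\chi(y_t)\,dB^3_t,\qquad x_0=y_0=0,
\]
where $f=\sin^{\nu-1}$ and $\chi\in C_b^\infty$ satisfies $\chi(y)=y$ on $[-1,1]$. The field $\partial_x$ and the brackets $f^{(j)}\partial_y$, $0\le j\le\nu-1$, give the uniform condition of order $\nu$.

We shall construct an event on which $\sup|y|<1$. By local pathwise uniqueness we may therefore compute with $\chi(y)=y$. Put
\[
\mathcal E_t=e^{B^3_1-B^3_t-(1-t)/2},\qquad
M_t=\int_0^t\mathcal E_sf(x_s)\,dB^2_s,\qquad
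N_t=\int_t^1\mathcal E_sf'(x_s)\,dB^2_s,
\]
where the integrals are Wiener integrals given $(B^1,B^3)$. Then $y_t=M_t/\mathcal E_t$, and the second row of $Y_1Y_t^{-1}$ is $(N_t,\mathcal E_t)$. Hence
\begin{equation}\label{g22}
\lambda_1\le(\gamma_1)_{22}=\int_0^1\big(N_t^2+\mathcal E_t^2f(x_t)^2+M_t^2\big)\,dt .
\end{equation}

Let $n$ be large and $w_t=1+n(1-t)$. We need a small-ball estimate. Fix $a,p\in\R$, and let $Q$ be a continuous centred Gaussian process on $[0,1]$ with independent increments, such that
\[
\operatorname{Var}Q_t\le C,\qquad \operatorname{Var}(Q_t-Q_s)\le Cn^{2p}\int_s^tw_u^{2a-2}du .
\]
Then
\begin{equation}\label{ball}
\PP\big(|Q_t|\le Cn^{p-1}w_t^a\text{ for all }t\big)\ge e^{-Cn}.
\end{equation}
To see this, split $[0,1]$ into the $O(\log n)$ blocks $\{2^j\le w\le2^{j+1}\}$, and put $\delta_j=n^{p-1}2^{ja}$. On block $j$, the increments from the left endpoint stay within $\delta_j$ with probability at least $c\exp(-Cn2^{-j})$, by \eqref{std}. These events are independent. The value at each left endpoint has modulus at most $\delta_j$ with probability at least $n^{-C}$. By \v Sid\'ak's inequality \cite{Sid}, a symmetric slab is positively correlated with any intersection of symmetric slabs under a centred Gaussian law. All these events therefore occur together with probability at least $\exp(-Cn-C\log^2n)$, which proves \eqref{ball}.

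We now impose four conditions.
\begin{enumerate}
\item $|B^3_1-B^3_t+\nu\log w_t|\le1$ for all $t$. Since $\int_0^1n^2w^{-2}\le n$, the Cameron--Martin formula gives probability at least $e^{-Cn}$. Then $\mathcal E\asymp w^{-\nu}$.
\item $|x|\le Cw/n$. This is \eqref{ball} with $p=0$, $a=1$, and it is independent of the first condition. Together they give
\[
\mathcal E^2f(x)^2\le Cn^{2-2\nu}w^{-2},\qquad \mathcal E^2f'(x)^2\le Cn^{4-2\nu}w^{-4}.
\]
\item $|N|\le Cn^{1-\nu}w^{-1}$. Given $(B^1,B^3)$, this is \eqref{ball} with $p=2-\nu$, $a=-1$.
\item $\sup|M|\le c_0n^{-\nu}$. Given $(B^1,B^3)$, $M$ is a Brownian motion run for time at most $Cn^{1-2\nu}$, so this has probability at least $e^{-Cn}$. For small $c_0$ it implies $\sup|y|<1$.
\end{enumerate}
The last two events are convex and symmetric in $B^2$. Such events are positively correlated, by the Gaussian correlation inequality \cite{Roy}. So all four conditions hold with probability at least $e^{-Cn}$. Since $\int_0^1w^{-2}\le1/n$, \eqref{g22} then gives $\lambda_1\le Cn^{1-2\nu}$.\qed

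\section{Scalar diffusion processes}\label{s:scalar}

We close by evaluating $\ell$ for scalar equations of unit diffusivity. For a given drift, all of these have the same law as the equation with additive noise, and hence the same score. Their Malliavin covariances nevertheless have different tails.

\begin{corollary}[Exact rate for unit diffusivity]\label{scalar}
Let $m=1$, and let $\sigma:\R\to\R^d$ be smooth, periodic and nonconstant, with $|\sigma|\equiv1$. Then
\[
\lim_{\eps\to0}\eps\log\PP(\gamma_T\le\eps)=-\theta_*,\qquad \theta_*=\frac1{2\max_x|\sigma'(x)|^2}.
\]
The covering field $u=\gamma_T^{-1}DX_T$ has $\mathbb E\exp(\theta\|u\|_H^2)$ finite for $\theta<\theta_*$ and infinite for $\theta>\theta_*$.
\end{corollary}

\begin{proof}
Let $|\sigma'|$ attain its maximum $\mu$ at $x_*$. Along \eqref{ode} we have $|\dot\xi|\le\mu|h||\xi|$, so $\ell(\eta)\ge(1-\eta)/\mu$. Since $\sigma\cdot\sigma'=0$, a control in the direction $-\sigma'(x_*)$ keeps $x$ at $x_*$, expands $\xi$ exponentially, and attains this bound. Hence $\ell=1/\mu$ and the holonomy group is unbounded. In dimension one an unbounded group has infinite depth, and transitivity on lines is automatic. Apply Theorem \ref{B}(c) and the identity $\|u\|_H^2=\gamma_T^{-1}$.
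\end{proof}

\end{document}
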